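\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,latexsym}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Duality for stochastic optimal transport without the superposition principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of T. Mikami's Duality Theorem for the stochastic optimal transportation problem with a convex cost function and a possibly degenerate diffusion matrix.
The main step is a weak duality inequality between viscosity supersolutions of the HJB equation and solutions of the Fokker-Planck equation, which we prove by an inf-convolution.
This one inequality identifies the problem for semimartingales with the problems for the Fokker-Planck equation, and the value function with the minimal viscosity solution.
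Neither the superposition principle nor a comparison theorem for viscosity solutions is used, and the differentiability assumptions on the data are removed.
The duality formula for a fixed flow of marginals follows in the same way.
\end{abstract}

\section{Introduction}

A stochastic optimal transportation problem (SOTP for short) asks for the cheapest drift under which a diffusion has prescribed marginal distributions.

We describe the three forms of it that are considered in \cite{M21}.
Let $\sigma$ be a bounded continuous $d\times d$-matrix function on $[0,1]\times\R^d$, let $a:=\sigma\sigma^*$, and let $L:[0,1]\times\R^d\times\R^d\to[0,\infty)$ be continuous.
We write ${\cal P}(\R^d)$ for the space of Borel probability measures on $\R^d$ with the weak topology, $P^Y$ for the law of $Y$, and ${\cal C}:=C([0,1];\R^d)$.
For matrices, $\langle A,B\rangle:={\rm tr}(A^*B)$ and $|A|^2:=\langle A,A\rangle$. Set
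\[
{\cal L}_ug:=\partial_tg+\frac12\langle a,D_x^2g\rangle+\langle u,D_xg\rangle,\quad u\in\R^d .
\]

Let ${\cal A}$ be the class of continuous semimartingales, on arbitrary complete filtered probability spaces, of the form
\[
X(t)=X(0)+\int_0^t\beta_X(r,X)dr+\int_0^t\sigma(r,X(r))dW(r),\quad 0\le t\le1.
\]
Here $W$ is a Brownian motion, $\beta_X:[0,1]\times{\cal C}\to\R^d$ is Borel and adapted to the right-continuous canonical filtration, and $E\int_0^1|\beta_X(t,X)|dt<\infty$.

For $0\le s<1$, let $\tilde{\cal A}_s$ be the class of measures $\nu=dt\,\nu(t,dxdu)$ on $[s,1]\times\R^d\times\R^d$ with the following properties: $\int|u|d\nu<\infty$, the $x$-marginal of $\nu(t,dxdu)$ has a weakly continuous version $t\mapsto\nu_{1,t}\in{\cal P}(\R^d)$, and
\begin{equation}\label{FP}
\int g(t,\cdot)d\nu_{1,t}-\int g(s,\cdot)d\nu_{1,s}
=\int_{[s,t]\times\R^d\times\R^d}{\cal L}_ug(r,x)\,\nu(drdxdu)
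\end{equation}
for all $t\in[s,1]$ and $g\in C_b^{1,2}([0,1]\times\R^d)$.
When $\nu=dt\,\nu_{1,t}(dx)\delta_{b(t,x)}(du)$, this is the Fokker-Planck equation with drift $b$.

\begin{definition}[SOTPs]\label{def1}
For $P_0,P_1\in{\cal P}(\R^d)$,
\begin{align*}
V(P_0,P_1)&:=\inf\left\{E\int_0^1L(t,X(t);\beta_X(t,X))dt\,\Big|\,X\in{\cal A},\ P^{X(t)}=P_t,\ t=0,1\right\},\\
\tilde{\rm v}(P_0,P_1)&:=\inf\left\{\int L\,d\nu\,\Big|\,\nu\in\tilde{\cal A}_0,\ \nu_{1,t}=P_t,\ t=0,1\right\},
\end{align*}
where $\inf\emptyset:=\infty$.
We define ${\rm v}(P_0,P_1)$ by restricting the second infimum to measures of the form $dt\,\nu_{1,t}(dx)\delta_{b(t,x)}(du)$.
\end{definition}

The Duality Theorem \cite[Theorem 3]{M21} says that these three numbers are equal to a supremum over minimal viscosity solutions of an HJB equation (see Theorem \ref{thm1} below).

A duality for $V$ was first proved by T. Mikami and M. Thieullen \cite{MT}, by taking the Legendre transform of $P\mapsto V(P_0,P)$.
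It was extended in \cite{M08} and by X. Tan and N. Touzi \cite{TT}, under a uniform continuity condition on $L$.
That condition was removed in \cite{M21}.
Besides the Legendre transform, the proof there rests on three results proved elsewhere: D. Trevisan's superposition principle \cite{Tre}, which constructs a semimartingale from a solution of the Fokker-Planck equation; a compactness lemma for $\tilde{\cal A}_0$ from \cite{M08}; and the identification of a value function with the minimal viscosity solution from \cite{M08,Mbook}.
More recently, B. Hou and Z. Liu \cite{HL} obtained the lower semicontinuity of SOTPs for very general costs from Balder's theorem on integral functionals.
They too pass between semimartingales and the Fokker-Planck equation by the superposition principle, as does \cite{CCLR}.

We do not prove $V={\rm v}=\tilde{\rm v}$ in advance.
Writing $D$ for the dual value, we prove the cycle
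\begin{equation}\label{cycle}
V\le D\le\tilde{\rm v}\le{\rm v}\le V.
\end{equation}
The last two inequalities are immediate, and the first is the Legendre transform argument of \cite{MT}.
The second holds because a viscosity supersolution can be smoothed and inserted in (\ref{FP}) (Proposition \ref{pp2}).
This takes the place of the superposition principle.
The same proposition shows that the value function is the least supersolution, and hence that it is a subsolution.
Thus we need no comparison theorem, no truncation of the controls, and only one half of the dynamic programming principle.

The techniques have the following sources.
The identification of a control problem with a linear problem for measures by means of smooth approximate supersolutions is due, for diffusions, to W. H. Fleming and D. Vermes \cite{FV}.
The work closest to ours in method is \cite{BGQ}, where this is done for compact control sets by N. V. Krylov's shaking of the coefficients \cite{Kry}.
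Regularization by inf-convolution, followed by Alexandrov's theorem and Fatou's lemma, is a known way to pass from viscosity to distribution solutions (see \cite{Ishii95,JJ}).
Proposition \ref{pp1} is a form of the compactness of relaxed controls \cite{ENJ}, which we obtain by placing the measures $\nu$ of \cite{M08,M21} on the path space.
In Proposition \ref{pp3} we use the usual pasting of controls (see, e.g. \cite{BT}) and the bump argument of Perron's method \cite{Ishii87}.
Our contribution is Proposition \ref{pp2} for unbounded controls and the reduction of the theorem to it.

In section 2, we state and prove the Duality Theorem for $V$.
In section 3, we consider the case where all the marginals are fixed.

\section{SOTPs with two endpoint marginals}

In this section, we prove (\ref{cycle}). Our assumptions are as follows.

\medskip
\noindent
(A.0)$'$. $\sigma$ is bounded and continuous, and there is $K$ such that $|\sigma(t,x)-\sigma(t,y)|\le K|x-y|$ for all $t,x,y$.

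\noindent
(A.1). $L$ is nonnegative, continuous, and convex in $u$.

\noindent
(A.2). $\inf_{t,x}L(t,x;u)/|u|\to\infty$ as $|u|\to\infty$.

\noindent
(A.3)$'$. There is $C_L$ such that $L(t,x;u)\le C_L(1+L(t,y;u))$ for all $t,x,y,u$.

\medskip
By (A.3)$'$, $L(\cdot,\cdot;u)$ is bounded for each $u$. Set $\ell:=\sup_{t,x}L(t,x;0)$ and
\begin{align*}
H(t,x;p)&:=\sup\{\langle p,u\rangle-L(t,x;u)\,|\,u\in\R^d\},\\
F[g]&:=\partial_tg+\frac12\langle a,D_x^2g\rangle+H(t,x;D_xg).
\end{align*}
Then $H\ge-\ell$. By (A.2), the supremum can be restricted to a fixed ball when $p$ is bounded, so $H$ is finite and continuous.

In this paper, a \emph{supersolution} is a function $w\in C_b([0,1]\times\R^d)$ such that, for $g\in C^{1,2}$, $F[g]\le0$ at each local minimum point of $w-g$ in $(0,1)\times\R^d$.
It is a \emph{viscosity solution} if $F[g]\le0$ at each local minimum point and $F[g]\ge0$ at each local maximum point of $w-g$ in $[0,1)\times\R^d$.

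\begin{theorem}[Duality Theorem for $V$]\label{thm1}
Assume (A.0)$'$, (A.1), (A.2), and (A.3)$'$.
For each $f\in C_b(\R^d)$, the HJB equation
\begin{equation}\label{HJB}
F[\varphi]=0\quad\hbox{on }[0,1)\times\R^d,\qquad\varphi(1,\cdot)=f
\end{equation}
has a minimal bounded continuous viscosity solution $\varphi(t,x;f)$.
For all $P_0,P_1\in{\cal P}(\R^d)$,
\begin{align}\label{dual}
V(P_0,P_1)&={\rm v}(P_0,P_1)=\tilde{\rm v}(P_0,P_1)\\
&=\sup_{f\in C_b^\infty(\R^d)}\left\{\int f\,dP_1-\int\varphi(0,x;f)P_0(dx)\right\}.\notag
\end{align}
\end{theorem}

\begin{remark}
(i) Theorem \ref{thm1} contains \cite[Theorem 3]{M21}, where it is also assumed that $\sigma\in C_b^1$ and that $\partial_tL$ and $D_xL$ exist and are bounded for bounded $u$.
(ii) The superposition principle gives $V={\rm v}$ for less regular $\sigma$, as well as a minimizer with a Markovian drift \cite[Proposition 1]{M21}.
These facts are not part of the Duality Theorem, and we do not reprove them.
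\end{remark}

We introduce the control problem behind (\ref{HJB}).
For $s\in[0,1]$, let ${\cal U}_s$ be the class of pairs $(X,u)$ of measurable adapted processes, on any filtered probability space with the usual conditions and with a Brownian motion $W$, such that $u=0$ on $[0,s)$ and
\begin{gather}
X(t)=X(0)+\int_0^tu(r)dr+\int_0^t1_{\{r>s\}}\sigma(r,X(r))dW(r),\quad0\le t\le1,\label{SDE}\\
J_s(X,u):=E\int_s^1L(t,X(t);u(t))dt<\infty.\notag
\end{gather}
Thus $X$ is at rest until time $s$, and $E\int_0^1|u|dt<\infty$ by (A.2).
Given $X(0)$, $W$, and an integrable $u$, equation (\ref{SDE}) has a unique solution, by Picard iteration for $X-X(0)-\int_0^\cdot u\,dr$.
For a fixed $f\in C_b(\R^d)$, set
\begin{align*}
\Phi(s,P)&:=\sup\{E[f(X(1))]-J_s(X,u)\,|\,(X,u)\in{\cal U}_s,\ P^{X(0)}=P\},\\
\varphi(s,x)&:=\Phi(s,\delta_x).
\end{align*}

Theorem \ref{thm1} follows from three propositions, which hold under its assumptions and will be proved later.

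\begin{proposition}[Compactness]\label{pp1}
Let $s_n\to s$ and $(X_n,u_n)\in{\cal U}_{s_n}$.
Suppose that $\{P^{X_n(0)}\}$ is tight and $\{J_{s_n}(X_n,u_n)\}$ is bounded.
Then there is $(X,u)\in{\cal U}_s$ such that a subsequence of $X_n$ converges in law to $X$ in ${\cal C}$,
\[
J_s(X,u)\le\liminf_{n\to\infty}J_{s_n}(X_n,u_n),
\]
and $u(t)$ is a Borel function of $(t,X(\cdot\wedge t))$.
\end{proposition}

\begin{proposition}[Weak duality]\label{pp2}
For every supersolution $w$, $s\in[0,1)$, and $\nu\in\tilde{\cal A}_s$,
\[
\int w(1,\cdot)d\nu_{1,1}-\int w(s,\cdot)d\nu_{1,s}\le\int L\,d\nu.
\]
\end{proposition}

\begin{proposition}[Value function]\label{pp3}
$\varphi$ is a bounded continuous viscosity solution of (\ref{HJB}), and $\varphi\le w$ for every supersolution $w$ with $w(1,\cdot)=f$.
Moreover,
\begin{equation}\label{int}
\int\varphi(0,x)P(dx)\le\Phi(0,P),\quad P\in{\cal P}(\R^d).
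\end{equation}
\end{proposition}

Apart from basic It\^o calculus and weak convergence, we use three textbook facts.

\medskip
\noindent
(F.1) (Fenchel-Moreau; see \cite[Chapter I]{ET}).
A proper, convex, lower semicontinuous function on a Hausdorff locally convex space equals its second Legendre transform.

\noindent
(F.2) (Alexandrov; see \cite[Theorem A.2]{CIL}).
A concave function on $\R^n$ has a second order Taylor expansion at almost every point.

\noindent
(F.3) (see \cite[Section 5.4.B]{KS}).
Let $\beta,\gamma$ be progressively measurable on $[0,1]\times{\cal C}$, with $\gamma$ a bounded $d\times d$-matrix, and let $\Pi$ be a probability measure on ${\cal C}$ such that $\beta\in L^1(dt\,d\Pi)$.
Suppose that, for all $g\in C_b^2(\R^d)$,
\[
g(\omega(t))-\int_0^t\Big\{\langle\beta,Dg(\omega(r))\rangle+\frac12\langle\gamma\gamma^*,D^2g(\omega(r))\rangle\Big\}dr
\]
is a $\Pi$-martingale.
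Then $d\omega=\beta dt+\gamma dW$ for a Brownian motion $W$ on an extension of $({\cal C},\Pi)$.

\medskip
We first deduce the theorem from the propositions.

\medskip
(Proof of Theorem \ref{thm1}).
By Proposition \ref{pp3}, $\varphi(\cdot,\cdot;f)$ exists and is equal to $\varphi$.
Let $D$ be the supremum in (\ref{dual}).
Proposition \ref{pp2} with $w=\varphi$ gives $D\le\tilde{\rm v}$, and $\tilde{\rm v}\le{\rm v}$ by definition.
For $X\in{\cal A}$, let $b(t,X(t))$ be the conditional expectation of $\beta_X(t,X)$ given $(t,X(t))$ under $dt\,dP$.
By It\^o's formula, $dt\,P^{X(t)}(dx)\delta_{b(t,x)}(du)\in\tilde{\cal A}_0$, and by Jensen's inequality its cost is at most that of $X$.
Hence ${\rm v}\le V$.

We prove $V\le D$. Proposition \ref{pp1} for a constant sequence shows that
\[
U(P):=V(P_0,P)=\inf\{J_0(X,u)\,|\,(X,u)\in{\cal U}_0,\ P^{X(0)}=P_0,\ P^{X(1)}=P\}.
\]
Therefore $U$ is convex, since one may choose between two independent pairs by tossing an independent coin at time $0$.
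Taking $u=0$, we see that $U\not\equiv\infty$.
Extend $U$ by $\infty$ to the space of finite signed measures, with the Hausdorff topology induced by $C_b^\infty(\R^d)$.
The sublevel sets of $U$ are compact in ${\cal P}(\R^d)$ by Proposition \ref{pp1}, so they are compact, and hence closed, in this space.
The Legendre transform of $U$ at $f$ is $\Phi(0,P_0)$. By (F.1) and (\ref{int}),
\[
V(P_0,P_1)=\sup_{f\in C_b^\infty(\R^d)}\left\{\int f\,dP_1-\Phi(0,P_0)\right\}\le D.\quad\Box
\]

The rest of this section contains the proofs of the propositions.

\medskip
(Proof of Proposition \ref{pp1}).
Passing to a subsequence, we may assume that the costs converge to their lower limit.
Consider the probability measures
\[
m_n(dtd\omega du):=dt\,P^{(X_n,u_n(t))}(d\omega du)\quad\hbox{on }[0,1]\times{\cal C}\times\R^d.
\]
By (A.2), $u$ is uniformly integrable under $\{m_n\}$. Since
\[
\left|\int_{t_0}^{t_1}u_n\,dt\right|\le R|t_1-t_0|+\int_0^1|u_n|1_{\{|u_n|>R\}}dt,\quad R>0,
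\]
the drift parts of $X_n$ are tight in ${\cal C}$.
So are the martingale parts, by Kolmogorov's criterion, since $\sigma$ is bounded.
Thus, along a subsequence, $P^{X_n}\to\Pi$ and $m_n\to m$ weakly.
The $(t,\omega)$-marginal of $m$ is $dt\,\Pi(d\omega)$, and $\int|u|dm<\infty$.
The open set $\{t<s,u\ne0\}$ is $m$-null, since its $m_n$-measure is at most $|s_n-s|$.

Let $t_0<t_1$ and $g\in C_b^2(\R^d)$, and let $G\in C_b({\cal C})$ depend only on $\omega(\cdot\wedge t_0)$.
By It\^o's formula, the $m_n$-integral of
\begin{align*}
G(\omega)\Big[&g(\omega(t_1))-g(\omega(t_0))\\
&-1_{(t_0,t_1]}(t)\Big\{\langle u,Dg(\omega(t))\rangle+\frac121_{\{t>s\}}\langle a(t,\omega(t)),D^2g(\omega(t))\rangle\Big\}\Big]
\end{align*}
is $O(|s_n-s|)$.
This function is continuous $m$-a.e. and is $O(1+|u|)$, so its $m$-integral is zero.
It is affine in $u$, and the coefficient of $u$ depends only on $(t,\omega(\cdot\wedge t))$.
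Hence the integral remains zero when $u$ is replaced by
\[
\beta(t,\omega):=E^m[u\,|\,t,\omega(\cdot\wedge t)],
\]
which we take to be zero for $t<s$.
This is the martingale property in (F.3) with $\gamma=1_{\{t>s\}}\sigma(t,\omega(t))$.
We obtain a solution $X$ of (\ref{SDE}) with law $\Pi$ and drift $u(t)=\beta(t,X)$.
By Jensen's inequality and the lower semicontinuity of $1_{\{t>s\}}L\ge0$,
\begin{align*}
J_s(X,u)&\le\int1_{\{t>s\}}L(t,\omega(t);u)\,dm\le\liminf_{n\to\infty}\int1_{\{t>s\}}L(t,\omega(t);u)\,dm_n\\
&\le\lim_{n\to\infty}\{J_{s_n}(X_n,u_n)+\ell|s_n-s|\}.\quad\Box
\end{align*}

\medskip
(Proof of Proposition \ref{pp2}).
We may assume that $\int L\,d\nu<\infty$.
Fix $s<t_0<t_1<1$ and set $c:=\{2(\sup w-\inf w)\}^{1/2}$.
Let $\eps,\delta>0$ with $\delta+c\sqrt\delta<\min(t_0,1-t_1)$.
For $z'=(t',x')\in\R\times\R^d$, set
\[
\tilde w(z'):=\min_{(r,y)\in[0,1]\times\R^d}\left\{w(r,y)+\frac{|t'-r|^2}{2\delta}+\frac{|x'-y|^2}{2\eps}\right\}.
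\]
If $t'\in[t_0-\delta,t_1+\delta]$, then every minimizer $(r,y)$ satisfies
\begin{equation}\label{min}
\frac{|t'-r|^2}{2\delta}+\frac{|x'-y|^2}{2\eps}\le w(t',x')-w(r,y)\le\frac{c^2}2,
\end{equation}
and in particular $0<r<1$.
The function $\tilde w(z')-|t'|^2/(2\delta)-|x'|^2/(2\eps)$ is concave.
So $\tilde w$ is locally Lipschitz and, by (F.2), has a second order expansion a.e.

\smallskip
\emph{Step 1: an inequality for $\tilde w$.}
Let $z'$ be a point with such an expansion and with $t'\in[t_0-\delta,t_1+\delta]$, and let $(r,y)$ be a minimizer.
The corresponding paraboloid touches $\tilde w$ from above at $z'$, so
\[
p:=D_x\tilde w(z')=(x'-y)/\eps,\qquad D_x^2\tilde w(z')\le I/\eps.
\]
We claim that, for \emph{every} $d\times d$-matrix $S$,
\begin{equation}\label{key}
\partial_t\tilde w(z')+\frac12\langle SS^*,D_x^2\tilde w(z')\rangle+H(r,y;p)\le\frac{|S-\sigma(r,y)|^2}{2\eps}.
\end{equation}
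For $\eta>0$, let $T(z)$ be the second order Taylor polynomial of $\tilde w$ at $z'$ minus $\eta|z-z'|^2/2$.
Then $T\le\tilde w$ near $z'$, with equality at $z'$.
Set $A:=D_x^2\tilde w(z')-\eta I$, $M:=(I-\eps A)^{-1}$, and
\[
g(r+h,y+k):=T(t'+h,x'+Mk)-\frac{|x'-y+(M-I)k|^2}{2\eps}.
\]
Using $(r+h,y+k)$ as a competitor in the minimum that defines $\tilde w(t'+h,x'+Mk)$, we see that $w-g$ has a local minimum at $(r,y)$.
Hence $F[g](r,y)\le0$. At this point,
\[
\partial_tg=\partial_t\tilde w(z'),\quad D_xg=M^*p-(M-I)^*p=p,\quad\langle a,D_x^2g\rangle=q(M\sigma(r,y)),
\]
where $q(S):=\langle SS^*,A\rangle-|S-\sigma(r,y)|^2/\eps$.
Since $A<I/\eps$, the quadratic function $q$ is concave, and its gradient vanishes at $S=M\sigma(r,y)$.
Thus $q(S)\le q(M\sigma(r,y))$ for all $S$. Letting $\eta\to0$, we get (\ref{key}).

\smallskip
\emph{Step 2: mollification.}
Let $\psi:=\tilde w*\rho$, where $\rho$ is a smooth probability density on $\R\times\R^d$ supported in $\{|z|\le\delta\}$.
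Then $\psi\in C_b^{1,2}([0,1]\times\R^d)$, and its first derivatives are the mollifications of those of $\tilde w$.
The second difference quotients of $\tilde w$ in a spatial unit direction are at most $1/\eps$, so Fatou's lemma gives $D_x^2\psi\le(D_x^2\tilde w)*\rho$, where $D_x^2\tilde w$ is the pointwise Hessian.
Fix $(t,x,u)$ with $t\in[t_0,t_1]$, and average (\ref{key}) against $\rho((t,x)-z')dz'$ with the fixed matrix $S=\sigma(t,x)$. We obtain
\begin{equation}\label{moll}
{\cal L}_u\psi(t,x)\le\sup\left\{\langle u,p\rangle-H(r,y;p)+\frac{|\sigma(t,x)-\sigma(r,y)|^2}{2\eps}\right\},
\end{equation}
where the supremum is over the triples $(r,y,p)$ that arise in Step 1 from points $z'$ within distance $\delta$ of $(t,x)$.

\smallskip
\emph{Step 3: $\delta\to0$, then $\eps\to0$.}
By (\ref{min}), $|p|\le c/\sqrt\eps$.
Since $H\ge-\ell$, it follows that ${\cal L}_u\psi\le C_\eps(1+|u|)$ with $C_\eps$ independent of $\delta,t,x$.
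Again by (\ref{min}), the triples in (\ref{moll}) stay bounded as $\delta\to0$, and each of their limit points satisfies
\[
r=t,\qquad\frac{|x-y|^2}{2\eps}\le w(t,x)-w(t,y)\le\frac{c^2}2.
\]
Now $H$ and $\sigma$ are continuous and $\langle u,p\rangle-H(t,y;p)\le L(t,y;u)$. Hence, by (A.0)$'$,
\[
\limsup_{\delta\to0}{\cal L}_u\psi(t,x)\le L_\eps(t,x;u):=\max_{|y-x|\le c\sqrt\eps}\{L(t,y;u)+K^2(w(t,x)-w(t,y))\}.
\]
Since $L_\eps\ge L\ge0$, equation (\ref{FP}) and Fatou's lemma give
\begin{equation}\label{lim}
\limsup_{\delta\to0}\left\{\int\psi(t_1,\cdot)d\nu_{1,t_1}-\int\psi(t_0,\cdot)d\nu_{1,t_0}\right\}\le\int L_\eps\,d\nu.
\end{equation}
As $\eps\to0$, $L_\eps\to L$ pointwise, and $L_\eps\le C_L(1+L)+K^2c^2/2$ by (A.3)$'$.
Also $w(r,y)\le\tilde w(z')\le w(z')$ in (\ref{min}), so $\psi\to w$ boundedly and pointwise on $[t_0,t_1]\times\R^d$ as $(\eps,\delta)\to0$.
By dominated convergence, (\ref{lim}) yields
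\[
\int w(t_1,\cdot)d\nu_{1,t_1}-\int w(t_0,\cdot)d\nu_{1,t_0}\le\int L\,d\nu.
\]
Since $w\in C_b$ and $t\mapsto\nu_{1,t}$ is weakly continuous, we can let $t_0\downarrow s$ and $t_1\uparrow1$. $\Box$

\medskip
(Proof of Proposition \ref{pp3}).
Clearly $\varphi(1,\cdot)=f$, and $\inf f-\ell\le\varphi\le\sup f$.

\smallskip
\emph{Step 1: continuity.}
Proposition \ref{pp1}, applied to $1/n$-optimal pairs for $\varphi(s_n,x_n)$, shows that $\varphi$ is upper semicontinuous.

Let $(X,u)\in{\cal U}_s$ with $X(0)=x$.
For any $(s',x')$, let $X'$ solve (\ref{SDE}) with starting time $s'$, initial point $x'$, drift $u':=1_{[s',1]}u$, and the same $W$. By (A.3)$'$,
\begin{equation}\label{dom}
L(t,X'(t);u(t))\le C_L(1+L(t,X(t);u(t)))\in L^1(dt\,dP).
\end{equation}
So $(X',u')\in{\cal U}_{s'}$, and its payoff $\Theta(s',x'):=E[f(X'(1))]-J_{s'}(X',u')$ is at most $\varphi(s',x')$.
Let $Z,Z'$ be the martingale parts of $X,X'$, and let $\Delta:=|x'-x|+\int_0^1|u'-u|dt$.
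Then $|X'-X|\le\Delta+|Z'-Z|$, and (A.0)$'$ gives
\[
E|Z'(t)-Z(t)|^2\le C\left(|s'-s|+E[\Delta^2\wedge1]+\int_0^tE|Z'(r)-Z(r)|^2dr\right).
\]
As $(s',x')\to(s,x)$, $\Delta\to0$ a.s., so $X'(t)\to X(t)$ in probability for each $t$ by Gronwall's inequality.
By (\ref{dom}), $\Theta$ is continuous at $(s,x)$.
Since $(X,u)$ is arbitrary, $\varphi$ is lower semicontinuous.

\smallskip
\emph{Step 2: pasting.}
We show that, for $s\le t<1$ and $(X,u)\in{\cal U}_s$,
\begin{equation}\label{DPP}
E\left[\varphi(t,X(t))-\int_s^tL(r,X(r);u(r))dr\right]\le\Phi(s,P^{X(0)}).
\end{equation}
The case $s=t=0$ is (\ref{int}).
Let $\eta>0$. By Step 1, each point of $\R^d$ has a neighborhood on which a single drift, with its Brownian motion, has payoff $\Theta(t,\cdot)>\varphi(t,\cdot)-\eta$.
Countably many of these neighborhoods cover $\R^d$.
So there are a Borel partition $\{B_k\}_{k\ge1}$ of $\R^d$ and pairs $(u_k,W_k)$ whose payoffs satisfy $\Theta_k(t,\cdot)>\varphi(t,\cdot)-\eta$ on $B_k$.
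Take the product of their filtered probability spaces and that of $(X,u,W)$.
On the event $\{X(t)\in B_k\}$, replace $(u,dW)$ by $(u_k,dW_k)$ after time $t$.
These events are known at time $t$, so the new noise is a Brownian motion, and we can solve (\ref{SDE}) with it.
By independence, the conditional payoff after time $t$, given $X(t)=y\in B_k$, is $\Theta_k(t,y)$.
Thus the new pair has finite cost, and its payoff is at least the left-hand side of (\ref{DPP}) minus $\eta$.

\smallskip
\emph{Step 3: supersolution.}
Suppose that $\varphi-g$ has a local minimum, equal to $0$, at $(s,x)\in[0,1)\times\R^d$.
Since $\varphi$ is bounded, we may change $g$ away from $(s,x)$ so that $g\in C_b^{1,2}$ and $g\le\varphi$ everywhere.
Take $X(0)=x$ and a constant drift $u\in\R^d$ on $[s,1]$. By (\ref{DPP}) and It\^o's formula,
\[
E\int_s^t\{{\cal L}_ug(r,X(r))-L(r,X(r);u)\}dr\le0.
\]
Divide by $t-s$, let $t\downarrow s$, and take the supremum over $u$. This gives $F[g](s,x)\le0$.

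\smallskip
\emph{Step 4: minimality.}
Let $w$ be a supersolution with $w(1,\cdot)=f$, let $s<1$, and let $(X,u)\in{\cal U}_s$ with $X(0)=x$.
By It\^o's formula, $dt\,P^{(X(t),u(t))}\in\tilde{\cal A}_s$.
Proposition \ref{pp2} gives $E[f(X(1))]-J_s(X,u)\le w(s,x)$. Hence $\varphi\le w$.

\smallskip
\emph{Step 5: subsolution.}
Suppose that $\varphi-g$ has a local maximum, equal to $0$, at $z_0=(s,x)$ with $s<1$, and that $F[g](z_0)<0$.
Set $g_1(z):=g(z)+|z-z_0|^4-R^4/2$.
For small $R\in(0,1-s)$, we have $\varphi\le g$ and $F[g_1]<0$ on $B:=\{z\in[0,1]\times\R^d\,|\,|z-z_0|\le R\}$.
In particular, $g_1>\varphi$ at the points of $B$ near the sphere $|z-z_0|=R$.
Let $w:=\min(\varphi,g_1)$ on $B$ and $w:=\varphi$ elsewhere.
Then $w$ is bounded and continuous.
It is a supersolution, since a test function that touches $w$ from below touches $\varphi$ or $g_1$ from below.
But $w(1,\cdot)=f$ and $w(z_0)<\varphi(z_0)$, which contradicts Step 4. $\Box$

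\section{SOTPs with a fixed flow of marginals}

In this section, we deduce the second duality formula of \cite{M21} from the same three propositions.
For ${\bf P}=\{P_t\}_{0\le t\le1}\subset{\cal P}(\R^d)$, define ${\bf V}({\bf P})$, ${\bf v}({\bf P})$, and $\tilde{\bf v}({\bf P})$ as in Definition \ref{def1}, with the marginals prescribed for all $t\in[0,1]$.

\begin{theorem}[Duality Theorem for ${\bf V}$]\label{thm2}
Under the assumptions of Theorem \ref{thm1}, for each $f\in C_b([0,1]\times\R^d)$, the equation $F[\phi]+f=0$, $\phi(1,\cdot)=0$ has a minimal bounded continuous viscosity solution $\phi(t,x;f)$.
For every weakly continuous ${\bf P}$,
\begin{align*}
{\bf V}({\bf P})&={\bf v}({\bf P})=\tilde{\bf v}({\bf P})\\
&=\sup_{f\in C_b^\infty([0,1]\times\R^d)}\left\{\int_0^1\!\!\int f(t,x)P_t(dx)dt-\int\phi(0,x;f)P_0(dx)\right\}.
\end{align*}
\end{theorem}

\begin{remark}
(i) If ${\bf P}$ is not weakly continuous, then the three infima are over empty sets, while the supremum depends only on $P_0$ and $dt\,P_t(dx)$.
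If, as in \cite[Remark 4]{M21}, ${\bf P}$ is identified with this measure, so that the marginals are prescribed for $t=0$ and a.e. $t$, then the proof below applies to every Borel flow.
(ii) Theorem 4 of \cite{M21} has a supplement on classical solutions under an additional smoothness assumption, which we do not consider here.
\end{remark}

(Proof of Theorem \ref{thm2}).
Let $\kappa:=\sup|f|$.
The cost $L-f+\kappa$ satisfies (A.1), (A.2), and (A.3)$'$, and its Hamiltonian is $H+f-\kappa$.
Let $\varphi$ be its value function with terminal value $0$.
By Proposition \ref{pp3}, $\phi:=\varphi+\kappa(1-t)$ is the required minimal solution.
Let ${\bf D}$ be the supremum in the theorem.
Proposition \ref{pp2} for the costs $L-f+\kappa$ gives ${\bf D}\le\tilde{\bf v}$, and $\tilde{\bf v}\le{\bf v}\le{\bf V}$ as before.

For a finite signed measure $\mu$ on $[0,1]\times\R^d$, set
\[
U(\mu):=\inf\{J_0(X,u)\,|\,(X,u)\in{\cal U}_0,\ P^{X(0)}=P_0,\ dt\,P^{X(t)}(dx)=\mu\}.
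\]
By Proposition \ref{pp1} and the weak continuity of ${\bf P}$, $U(dt\,P_t(dx))={\bf V}({\bf P})$.
As in the proof of Theorem \ref{thm1}, $U$ is proper and convex and has compact sublevel sets.
By (\ref{int}) for the cost $L-f+\kappa$, its Legendre transform at $f$ is at least $\int\phi(0,x;f)P_0(dx)$.
Hence (F.1) gives ${\bf V}\le{\bf D}$. $\Box$

\end{document}
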